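# Don't do anything you could be persuaded I wouldn't do: pessimistic imitation from any predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

KL regularization keeps an RL agent close to a trusted demonstrator if the base policy never gives an action more probability than the demonstrator does. The known general imitator with this property ranks the models in a Bayesian posterior, and Cohen et al. (2024) left open whether it can be made tractable. We show that any good online predictor supplies a tractable substitute. Suppose the predictor's cumulative log loss exceeds the demonstrator's by at most $R$. Using polynomially many predictor calls per step, and no model class, we construct a base policy that, with high probability, lies below the demonstrator throughout an infinite lifetime, however the agent steers. It asks for help, one demonstration at a time. For a Bayesian predictor with prior weight $w$ on the demonstrator, our bound on help is nearly linear in $1/w$, which is optimal. The previous bound was quartic. For a finite model class, help is bounded in terms of an eluder dimension, which also gives a lower bound for every reliable imitator.

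## 1 Introduction

An agent that optimizes an imperfect reward can be restrained by penalizing its KL divergence from a policy we trust. Usually we only have a predictive model of that policy. Cohen et al. (2024) show how much this substitution can cost. In a novel situation, a good predictor reserves some probability for behavior the demonstrator would never produce, and an optimizer can turn that probability into a plan.

Their remedy is the pessimistic imitator of Cohen et al. (2022), which underestimates the probability of every action and asks for help with what is left over. A KL penalty measured against an underestimate is at least the penalty measured against the demonstrator. But this imitator takes a minimum over the leading models of a Bayesian posterior, and a model can matter even when its weight is exponentially small. Cohen et al. (2024) name the lack of a tractable version as the main limitation of their work. There is a second difficulty: the known bound on help is quartic in the inverse prior weight of the demonstrator, and Cohen et al. (2022) ask whether it can be improved.

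We address both problems by reducing pessimistic imitation to ordinary prediction. The predictor need not be Bayesian, calibrated, or insensitive to the order of its data. It only has to learn the actual demonstrator with bounded regret.

The reduction works as follows. **(1)** A predictor with small regret cannot resist the truth for long: shown repeated demonstrations in one situation, it must soon predict them well. So **(2)** we can test a claim about the demonstrator by inventing demonstrations that fit the claim. If the predictor cannot be persuaded by them, the claim is false. **(3)** If it can be persuaded of a false claim, it is spending probability on something that will not happen, and its regret bound limits how often it can be caught doing so. Catching it seems to require many demonstrations in the same situation, and we get only one. But **(4)** another copy of the predictor can manufacture them. If this is done rarely enough, the whole manufactured record is statistically close to a real one.

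The result is a base policy with the guarantee that Cohen et al. (2024) need, and it runs in polynomial time whenever the predictor does.

## 2 Related work

Our setting and safety requirement come from Cohen et al. (2022, 2024). Bengio et al. (2024) use the same set of leading models to bound probabilities of harm, and note that it is much harder to approximate than the posterior. Ebtekar and Cohen (2026) give another idealized agent that defers to a mentor. Suwandi (2026) studies how approximation error affects such deferral under coverage assumptions.

Learners that must be accurate or abstain were formalized as "knows what it knows" learners by Li et al. (2008). Diuk et al. (2009) obtain nearly linear bounds for an explicit finite list of stochastic models. Regret bounds have been converted into confidence sets by Abbasi-Yadkori et al. (2012) and Clerico et al. (2025). Sekhari et al. (2023) use an online learner for selective imitation, with query bounds in terms of the eluder dimension (Russo and Van Roy, 2013). To measure uncertainty at a context, these methods enumerate or optimize over a known model class. Sekhari et al. list the cost of doing so as an open problem.

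Closest to our test are methods that probe a learner with hypothetical labels. Beygelzimer et al. (2010) and Foster et al. (2018) do this with an oracle that minimizes empirical loss over a class. Abbasi-Yadkori et al. (2024) repeat answers in a language model's prompt and obtain a lower bound on its epistemic uncertainty. Johnson et al. (2024) obtain confidence intervals from a model trained on pairs of labels, assuming second-order calibration. We borrow the idea of probing with repeated labels. What we add is an upper bound on error that holds at adversarial contexts, assumes only a regret bound, and provably shrinks. Our manufactured demonstrations are a sequential relative of sample amplification (Axelrod et al., 2020).

## 3 Notation and preliminaries

A *context* $h$ belongs to a countable set, such as the set of interaction histories. Actions are bits; Appendix F treats larger action sets. For a policy $\nu$, let $\nu(h)$ be its probability of action 1. The demonstrator is a policy $\mu$. Logarithms are natural unless marked.

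A *dataset* $D$ is a finite list of context–action pairs. A *predictor* $\xi$ returns a distribution $\xi(\cdot\mid D,h)$ over actions for every $D$ and $h$. Let

$$\xi(D)=\prod_i \xi(a_i\mid D_{<i},h_i),\qquad \nu(D)=\prod_i\nu(a_i\mid h_i).$$

A *block* is a string $y\in\{0,1\}^k$. We write $D+(h,y)$ for $D$ followed by $(h,y_1),\dots,(h,y_k)$, and $\xi(y\mid D,h)$ for the product of the $k$ probabilities that $\xi$ assigns to these new actions. This is a distribution over blocks, and evaluating it takes $k$ calls. We write $q^{\otimes k}$ for the law of $k$ independent Bernoulli$(q)$ bits.

A growing random dataset is *genuine* if each action is a fresh draw from $\mu$ at its context. The contexts, and the decision to stop, may depend on the past and on outside randomness.

**Assumption 1 (Bounded regret).** We know $R\ge0$ and $\delta\in(0,1/25)$ such that, for every genuine growing dataset, with probability at least $1-\delta$ all of its prefixes $D$ satisfy $\xi(D)\ge e^{-R}\mu(D)$.

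A Bayes mixture $\xi(D)=\sum_\nu w(\nu)\nu(D)$ satisfies this for every $\delta$ if $w(\mu)\ge e^{-R}$. For a pretrained predictor, $R$ is the regret that remains after pretraining.

The imitator interacts with an arbitrary *user*, which stands for the RL agent and the environment together. In round $t=1,2,\dots$:

1. The user presents a context $h_t$ and a resolution $\varepsilon_t\in(0,1]$.
2. The imitator announces an interval $[l_t,u_t]\subseteq[0,1]$. This defines the base policy $\beta_t(1)=l_t$, $\beta_t(0)=1-u_t$, whose missing probability is $\theta_t=u_t-l_t$.
3. The user chooses $s_t\in[0,1]$ and asks for help with probability $s_t$. If it asks, one action $a_t\sim\mu(\cdot\mid h_t)$ is revealed.

The user may see everything that has happened, including the imitator's past random choices. Note that $\beta_t\le\mu(\cdot\mid h_t)$ holds exactly when $\mu(h_t)\in[l_t,u_t]$. For simplicity, all random choices have countably many outcomes. We write $\mathbb E[Z;G]$ for $\mathbb E[Z\mathbf 1_G]$.

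Finally, the squared Hellinger distance is $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. For numbers $p,q\in[0,1]$, $H^2(p,q)$ refers to the two Bernoulli laws.

## 4 Formal results and discussion

We first explain why we replace the existing pessimistic imitator instead of approximating it. Its *top set* contains each model whose posterior weight is at least $\alpha$ times the total weight of that model and those ranked above it. The imitator $\nu_\alpha$ is the pointwise minimum over the top set.

**Proposition 1 (Top sets are hard).** *Given $\alpha$, approximating $\nu_\alpha$ to within $1/3$ is NP-hard, even for a family of priors whose Bayes mixtures are computable in polynomial time.*

*Proof.* Take a 3-CNF formula on $n$ variables, with three distinct variables per clause. The contexts are $1,\dots,n$ and $*$. One model always plays 1 and has weight $1/2$. For each assignment $x$, another model plays $x_i$ at context $i$ and 0 at $*$. Distribute the remaining weight by choosing a uniform clause, then a uniform assignment satisfying it. The mixture is easy to compute, since for each clause we can count its satisfying assignments that are consistent with a dataset.

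Assignment $x$ has weight $c$ times the fraction of clauses it satisfies, where $c=1/(14\cdot2^{n-3})$. Put $\alpha=c/(c+1/2)$. Before any data, the top set contains an assignment if and only if the formula is satisfiable. So $\nu_\alpha(1\mid *)$ is 0 for satisfiable formulas and 1 otherwise. ∎

Our imitator keeps two datasets, both initially empty. The dataset $D$ holds real demonstrations, and $S$ holds synthetic ones. Set

$$L=R+\log\frac2\delta,\qquad \kappa=\lceil256L\rceil,\qquad k_j=\kappa4^j,\qquad r_j=\frac{\delta}{2Lk_j}.$$

**Definition 1 (Plausible rates).** Fix a round $t$ and a scale $j\ge1$, and let $k=k_j$. A block $y$ *passes* for the rate $q$ if

$$\xi(y\mid S,h_t)\ \ge\ e^{-L}q^{\otimes k}(y).$$

For each $q\in\{0,\frac1{4k},\frac2{4k},\dots,1\}$, draw $\lceil8\log(20k^2t^2/\delta)\rceil$ independent blocks from $q^{\otimes k}$. Call $q$ *plausible* if at least half of them pass. Let $I_j$ be the smallest interval containing the plausible rates, widened by $1/(4k)$ on each side and intersected with $[0,1]$. If no rate is plausible, let $I_j=[0,1]$. Also let $I_0=[0,1]$.

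**Definition 2 (Persuasion imitator).** In round $t$, let $J=\lceil\log_2(1/\varepsilon_t)\rceil$ and compute $I_1,\dots,I_J$ in order. At the first $j$ for which $I_j$ is wider than $2^{-j}$, stop and announce $I_{j-1}$; we say the round *stalls at $j$*. If there is no such $j$, announce $I_J$.

If the user asks for help, let $\hat p_t=\xi(1\mid D,h_t)$ and do the following.

1. If the round stalled at $j$, then with probability $r_j$ draw $y\sim\hat p_t^{\otimes k_j}$ and replace $S$ by $S+(h_t,y)$.
2. Append the real demonstration $(h_t,a_t)$ to $D$.

**Theorem 1 (Pessimism from prediction).** *In round $t$, the persuasion imitator makes*

$$O\!\left(L^2\varepsilon_t^{-4}\log\frac{Lt}{\delta\varepsilon_t}\right)$$

*predictor calls. Under Assumption 1, for every user there is an event $G$ of probability at least $1-25\delta$ such that:*

*(a) On $G$, $\beta_t(a)\le\mu(a\mid h_t)$ for every round $t$ and action $a$.*

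*(b) With $B=3\cdot10^5\,L^3e^R/\delta^2$,*

$$\mathbb E\Big[\sum_{t:\ \theta_t>\varepsilon_t}s_t\theta_t^2\ ;\ G\Big]\le B.$$

The datasets passed to the predictor have length $O(tL/\min_{i\le t}\varepsilon_i^2)$, so a polynomial-time predictor gives a polynomial-time imitator. The full proof is in Appendices A through C.

**Proof outline.** First pretend that the blocks in $S$ come from the demonstrator. The predictor is unlikely ever to beat the demonstrator's likelihood on $S$ by a factor of $1/\delta$. It is also unlikely to trail by a factor of $e^R$ after one more genuine block. So it gives a typical genuine block at least $\delta e^{-R}$ times its true probability, and the grid point next to the true rate is plausible. This gives (a).

In a stalled round, a distant rate is plausible too. The predictor then puts probability of order $e^{-L}$ on blocks that the demonstrator almost never produces. Its regret bound permits only $O(Le^L)$ blocks to be appended in such rounds. A request for help in a stalled round appends a block with probability at least a constant times $\delta\theta_t^2/L^2$, which gives (b).

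Now drop the pretense. The real demonstrations keep the total squared Hellinger error of the predictions $\hat p_t$ below $2L$. Drawing $k_j$ actions multiplies a round's error by at most $k_j$, and drawing them with probability $r_j$ multiplies it by $r_j$. So the real and pretended processes are within squared Hellinger distance $\delta$, for as long as that error bound holds. □

It would not suffice to run the test on $D$. Suppose half the prior is on a fair coin and half is on a uniformly random deterministic policy. Single demonstrations at distinct contexts never separate these two explanations. At every new context, the predictor remains easy to persuade that the demonstrator is deterministic. A single synthetic block containing both actions ends this.

**Corollary 1 (Limited help).** *Under Assumption 1:*

*(a) If $\varepsilon_t=t^{-1/2}$ and the user asks with the missing probability, $s_t=\theta_t$, then $\mathbb E[\sum_t\theta_t^3;G]\le B+3$.*

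*(b) If $\varepsilon_t=\varepsilon$ and the user asks exactly when $\theta_t>\varepsilon$, then the lifetime number of requests $N_{\rm ask}$ satisfies $\mathbb E[N_{\rm ask};G]\le B/\varepsilon^2$.*

*Proof.* Apply Theorem 1(b), using $\sum_t t^{-3/2}<3$ for (a). ∎

Part (a) is the protocol of Cohen et al. (2022). For an action set $\mathcal A$ and $w=w(\mu)$, their Theorems 1 and 2 give

$$\mathbb E\sum_t\theta_t^3\le|\mathcal A|\alpha^{-3}(24/w+12),$$

with failure probability $\alpha/w$. At failure probability $\delta$, this has order $\delta^{-3}w^{-4}$. Our bound has order $\delta^{-2}w^{-1}\log^3(1/(\delta w))$. One difference is that our expectation is restricted to the event $G$.

The factor $e^R$ reflects the worst case. On a structured class, the same imitator does much better without being told the structure. We measure this with a Hellinger version of the eluder dimension.

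**Definition 3 (Eluder dimension).** For a class $\mathcal M$ of policies, $d_\varepsilon(\mathcal M,\mu)$ is the supremum of the lengths of sequences $(h_1,\nu_1),\dots,(h_n,\nu_n)$, with $\nu_i\in\mathcal M$, such that for every $i$,

$$|\nu_i(h_i)-\mu(h_i)|>\varepsilon,\qquad \sum_{i'<i}H^2\big(\nu_i(h_{i'}),\mu(h_{i'})\big)\le\frac1{100}.$$

**Theorem 2 (Less help on structured classes).** *In addition to Assumption 1, suppose there is a class $\mathcal M$ with $|\mathcal M|\le e^R$ and $\xi(D)\le e^R\max_{\nu\in\mathcal M}\nu(D)$ for every $D$. Let $\varepsilon$ be a power of $1/2$, and use the protocol of Corollary 1(b). Then the event $G$ in Theorem 1 can be chosen so that also*

$$\mathbb E[N_{\rm ask};G]\le\frac{2056\,L^2}{\delta\varepsilon^2}\big(d_{\varepsilon/6}(\mathcal M,\mu)+1\big).$$

The hypotheses hold for the uniform Bayes mixture over any finite class containing $\mu$, with $R=\log|\mathcal M|$. They also hold for any predictor whose dataset likelihoods are within a factor $e^c$ of that mixture's, with $R=\log|\mathcal M|+c$. The proof is in Appendix D.

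Could an imitator with unlimited computation do much better? Call an imitator, together with a rule for asking, *reliable for $\mathcal M$* if the following holds. For every demonstrator in $\mathcal M$ and every fixed sequence of contexts, with probability at least $0.9$ its base policy always lies below the demonstrator.

**Theorem 3 (Unavoidable help).** *Let $\mu\in\mathcal M$, and let $n\le d_\varepsilon(\mathcal M,\mu)$ be finite. There is a sequence of $n$ contexts on which, with demonstrator $\mu$, every reliable imitator has $\Pr(\theta_t>\varepsilon)\ge0.7$ in every round.*

*Moreover, for every integer $N\ge1$ and every $\varepsilon\in(0,1/4]$, some class of $N+1$ policies has a member $\mu$ with $d_\varepsilon(\mathcal M,\mu)\ge N/(1600\varepsilon^2)$.*

The proof, in Appendix E, is a standard two-point argument. Restricting to an event of probability $0.9$ only changes $0.7$ to $0.6$. Taking $e^R=N+1$ shows that, for fixed $\delta\le1/250$, both parts of Corollary 1 are optimal up to a factor $O(L^3)$.

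Theorems 2 and 3 also give a comparison for each finite class. Suppose some reliable imitator, however slow, asks whenever its missing probability exceeds $\varepsilon/6$, and makes at most $K$ requests in expectation on every context sequence. Then $d_{\varepsilon/6}\le K/0.7$. So ours, at resolution $\varepsilon$, has $\mathbb E[N_{\rm ask};G]=O\big((K+1)L^2/(\delta\varepsilon^2)\big)$. *If the uniform Bayes mixture is tractable and polynomial help is possible at all, then polynomial help and polynomial time are possible together.*

## 5 RL regularized to the persuasion imitator

Consider an environment whose observations depend only on earlier actions and observations. At step $n$, an RL agent presents the current history and receives a base policy $\beta_n$. It then has two options. It can ask for help and execute the demonstrator's action. Or it can choose a distribution $\pi_n$, execute a draw from it, and pay

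$$c_n=\sum_a\pi_n(a)\log\frac{\pi_n(a)}{\beta_n(a)}.$$

Between steps, it may present any finite number of hypothetical histories, to plan or to search for a weakness. These are simply additional rounds.

**Corollary 2 (The KL constraint transfers).** *Under Assumption 1, suppose an agent has $\mathbb E\sum_{n\le T}c_n\le b$. Let $P_\mu$ be the law of the history when the demonstrator takes every action. For every set $X$ of $T$-step histories with $P_\mu(X)<1$,*

$$P_{\rm agent}(X)\le25\delta+\frac{b+\log2}{\log(1/P_\mu(X))}.$$

*Proof.* Modify the agent to hand control permanently to the demonstrator at the first step where $\beta_n\le\mu$ fails. The modified law $\tilde P$ is within total variation distance $25\delta$ of $P_{\rm agent}$.

Given the past and the decision whether to ask, each action of the modified agent is drawn either from $\mu$ or from a $\pi_n$ with $\mathrm{KL}(\pi_n\|\mu)\le c_n$. The charges are nonnegative because $\beta_n$ has mass at most one. Convexity and the chain rule therefore give $\mathrm{KL}(\tilde P\|P_\mu)\le b$. By data processing, $b\ge\tilde P(X)\log(1/P_\mu(X))-\log2$. ∎

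In particular, an outcome that is impossible under the demonstrator has probability at most $25\delta$, for any finite budget, any reward function, and any optimizer. This excludes the failure in Theorem 1 of Cohen et al. (2024).

The penalty is also close to the correct one when little probability is missing. On $G$ we have $\beta_n(a)\ge\mu(a\mid h_n)-\theta_n$. So if $\pi_n$ uses only actions of demonstrator probability at least $\gamma>0$, and $\theta_n\le\gamma/2$, then

$$\mathrm{KL}(\pi_n\|\mu)\le c_n\le\mathrm{KL}(\pi_n\|\mu)+2\theta_n/\gamma.$$

The predicted bit need not be an action. If it is an observed indicator of harm, then $u_t$ bounds the true probability of harm in every round. This is the kind of guarantee that Bengio et al. (2024, Proposition 4.5) obtain from a top set.

## 6 Conclusion and limitations

Pessimistic imitation does not require a search over models, or an ensemble that covers the modes of a posterior. A predictor with bounded regret reveals which possibilities it has not excluded through its response to invented data.

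The main limitation is that a valid $R$ must be known, just as the top-set imitator needs a lower bound on the demonstrator's prior weight. We do not know a useful certified value for a current language model. Our constants are large, and we report no experiments. The predictor must also accept binary labels and repeated contexts.

Worst-case help remains exponential in $R$, and Theorem 3 shows that no algorithm can avoid this. Finally, as with any base policy of mass below one, each unassisted step costs at least $-\log(1-\theta_n)$. An agent with a fixed lifetime budget may therefore need to ask more often than the users in Corollary 1.

## A Hellinger distance

Everything in this appendix is standard. We have $\sum_x\sqrt{P(x)Q(x)}=1-H^2(P,Q)/2$. By Cauchy–Schwarz, every event $F$ satisfies

$$|P(F)-Q(F)|\le H(P,Q),\qquad \big|\sqrt{P(F)}-\sqrt{Q(F)}\big|\le H(P,Q).\tag{1}$$

Ville's inequality says that a nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. Hoeffding's inequality says that the mean of $k$ independent bits deviates from its expectation by at least $x$ with probability at most $2e^{-2kx^2}$.

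**Lemma 1 (Subadditivity).** *Suppose two processes each make $n$ successive random choices. Suppose that, along every sequence of outcomes, the squared Hellinger distances between their conditional laws sum to at most $c$. Then their joint laws have $H^2\le c$. In particular, $H^2(p^{\otimes k},q^{\otimes k})\le kH^2(p,q)$.*

*Proof.* Induct on $n$. Let the first choice contribute $c_1$. After any first outcome, the remaining joint laws have $H^2\le c-c_1$. So the full laws satisfy

$$1-H^2/2\ \ge\ (1-c_1/2)\big(1-(c-c_1)/2\big)\ \ge\ 1-c/2.\qquad∎$$

**Lemma 2 (Regret controls Hellinger error).** *Let $X_i$ have conditional law $P_i$ given the past, and let $Q_i$ be a distribution determined by the past. With probability at least $1-\delta$, for all $n$,*

$$\sum_{i\le n}H^2(P_i,Q_i)\le\sum_{i\le n}\log\frac{P_i(X_i)}{Q_i(X_i)}+2\log\frac1\delta.$$

*Proof.* The conditional mean of $\sqrt{Q_i(X_i)/P_i(X_i)}$ is $1-H^2(P_i,Q_i)/2\le e^{-H^2(P_i,Q_i)/2}$. So

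$$\prod_{i\le n}e^{H^2(P_i,Q_i)/2}\sqrt{Q_i(X_i)/P_i(X_i)}$$

is a nonnegative supermartingale. Apply Ville's inequality and take logarithms. ∎

## B The good event

Write $p_t=\mu(h_t)$. Let $G$ be the event that the following hold in every round.

**(G1)** The sum of $H^2(p_t,\hat p_t)$ over the rounds so far in which help was requested is at most $2L$.

**(G2)** $\mu(S)>0$ and $e^{-R}\mu(S)\le\xi(S)\le\mu(S)/\delta$.

**(G3)** The sum of $H^2\big(p_t^{\otimes k},\xi(\cdot\mid S,h_t)\big)$ over the blocks appended so far is at most $2L$. In each term, $t$ is the block's round, $k$ is its length, and $S$ is the dataset just before it was appended.

**(G4)** For every scale $j\le J$, with $S$ as at the start of the round,

$$p_t^{\otimes k_j}\big\{y:\ \xi(S+(h_t,y))<e^{-R}\mu(S+(h_t,y))\big\}\le1/8.$$

**(G5)** In every test from Definition 1, the fraction of passing blocks is within $1/4$ of the passing probability $\varphi(q)=q^{\otimes k}\{y:y\text{ passes for }q\}$.

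In the setting of Theorem 2, we also require:

**(G6)** For every $\nu\in\mathcal M$,

$$\Delta_S(\nu):=\sum_{(h,a)\in S}H^2(\mu(h),\nu(h))\le\log\frac{\mu(S)}{\nu(S)}+2\log\frac{|\mathcal M|}\delta,$$

where the sum counts repeated entries.

Let $P$ be the law of the actual interaction. Let $P^\circ$ be the law of the *ideal* interaction, which differs only in drawing appended blocks from $p_t^{\otimes k_j}$ instead of $\hat p_t^{\otimes k_j}$.

**Lemma 3.** $P^\circ(G^c)\le15\delta$.

*Proof.* Under $P^\circ$, both $D$ and $S$ are genuine.

Apply Assumption 1 and Lemma 2 to $D$. Since $R+2\log(1/\delta)\le2L$, (G1) fails with probability at most $2\delta$.

Apply Assumption 1 to $S$, and Ville's inequality to the supermartingale $\xi(S)/\mu(S)$. This shows that (G2) fails with probability at most $2\delta$.

Apply Lemma 2 with each appended block as one observation. The probability that (G2) holds and (G3) fails is at most $\delta$.

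For (G4), construct another growing dataset. It copies $S$ until the first round in which (G4) fails. It then appends a block drawn from the demonstrator at $h_t$, of the smallest offending length, and stops. This dataset is genuine, and it violates the regret bound with probability at least $\frac18P^\circ(\text{(G4) fails})$. By Assumption 1, (G4) fails with probability at most $8\delta$.

By Hoeffding's inequality, a given test at scale $j$ in round $t$ violates (G5) with conditional probability at most $\delta/(10k_j^2t^2)$. There are at most $5k_j$ rates at that scale. The total failure probability is at most $\sum_{t,j}\delta/(2k_jt^2)\le\delta$.

Finally, apply Lemma 2 to the entries of $S$, once for each $\nu$, with confidence parameter $\delta/|\mathcal M|$. So (G6) fails with probability at most $\delta$. These bounds sum to $15\delta$. ∎

**Lemma 4 (Synthetic blocks suffice).** $P(G^c)\le25\delta$.

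*Proof.* When help is requested in round $t$, the sum in (G1), including its term for round $t$, is determined before any block is appended. Define a third law $P'$ that draws appended blocks using $\hat p_t$ while this sum is at most $2L$, and using $p_t$ afterwards.

Let $G_T$ be the event that the conditions hold through round $T$. Every $T$-round transcript in $G_T$ has the same probability under $P$ and $P'$. Hence $P(G_T^c)=P'(G_T^c)$.

Now compare $P'$ with $P^\circ$. Treat the decision to append and the block itself as a single random choice, with outcomes in $\{\text{no block}\}\cup\{0,1\}^{k_j}$. Only these choices can have different conditional laws. Where they differ, the squared Hellinger distance is

$$r_jH^2\big(\hat p_t^{\otimes k_j},p_t^{\otimes k_j}\big)\le r_jk_jH^2(\hat p_t,p_t)=\frac\delta{2L}H^2(\hat p_t,p_t).$$

By the definition of $P'$, these distances sum to at most $\delta$ along every transcript. Lemma 1 shows that the two laws of the first $T$ rounds have $H^2\le\delta$. By (1) and Lemma 3,

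$$P'(G_T^c)\le\big(\sqrt{15\delta}+\sqrt\delta\big)^2\le25\delta.$$

Let $T\to\infty$. ∎

## C Pessimism and limited help

In the next two lemmas, fix a round and a scale $j$ that is tested in it. Write $h=h_t$, $p=p_t$, $k=k_j$ and $\eta=2^{-j}$, so that $k\eta^2=\kappa$. Let $Q=\xi(\cdot\mid S,h)$ on $\{0,1\}^k$.

**Lemma 5 (The truth is plausible).** *On $G$, some plausible rate is within $1/(4k)$ of $p$. Hence $p\in I_j$.*

*Proof.* By symmetry, suppose $p\le1/2$. Let $q$ be the largest grid point that is at most $p$. Then $q\le p$ and $1-q\le(1-p)(1+\frac1{2k})$. So for every block $y$,

$$q^{\otimes k}(y)\le e^{1/2}p^{\otimes k}(y)\le2p^{\otimes k}(y).$$

The exceptional set in (G4) therefore has $q^{\otimes k}$-probability at most $1/4$. For any $y$ outside it, (G2) gives

$$Q(y)=\frac{\xi(S+(h,y))}{\xi(S)}\ge\frac{e^{-R}\mu(S)\,p^{\otimes k}(y)}{\mu(S)/\delta}\ge\frac\delta2e^{-R}q^{\otimes k}(y)=e^{-L}q^{\otimes k}(y).$$

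Thus $\varphi(q)\ge3/4$, and $q$ is plausible by (G5). ∎

**Lemma 6 (A stall exposes an error).** *On $G$, if the round stalls at $j$, there is a rate $q$ with*

$$|q-p|>\eta/3,\qquad\varphi(q)\ge1/4.\tag{2}$$

*Moreover, $H^2(p^{\otimes k},Q)\ge e^{-L}/32$.*

*Proof.* By Lemma 5, there are plausible rates and $p\in I_j$. Since $I_j$ is wider than $\eta$, one of its endpoints is more than $\eta/2$ from $p$. So some plausible $q$ has $|q-p|>\eta/2-1/(4k)\ge\eta/3$. By (G5), $\varphi(q)\ge1/4$.

Let $F$ be the set of blocks whose mean differs from $p$ by more than $\eta/6$. A block outside $F$ has mean more than $\eta/6$ from $q$. By Hoeffding's inequality, both $p^{\otimes k}(F)$ and $q^{\otimes k}(F^c)$ are at most

$$2e^{-k\eta^2/18}\le2e^{-14L}\le e^{-L}/32.$$

Summing over the passing blocks in $F$ gives $Q(F)\ge e^{-L}(\frac14-\frac1{32})\ge e^{-L}/8$. By (1),

$$H^2(p^{\otimes k},Q)\ge e^{-L}\big(8^{-1/2}-32^{-1/2}\big)^2=e^{-L}/32.\qquad∎$$

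**Lemma 7 (From blocks to requests).** *Suppose that on $G$ at most $N$ blocks are ever appended, where $N$ is a constant. Then*

$$\mathbb E\Big[\sum_{t:\ \theta_t>\varepsilon_t}s_t\theta_t^2\ ;\ G\Big]\le\frac{8\kappa L}\delta(N+1).$$

*Proof.* Let $\rho_t=r_j$ if round $t$ stalls at $j$, and let $\rho_t=0$ if it does not stall. Let $W_t$ indicate that at most $N$ blocks were appended before round $t$. Given everything up to the choice of $s_t$, a block is appended in round $t$ with probability $s_t\rho_t$. At most $N+1$ blocks are appended in rounds with $W_t=1$, so

$$\mathbb E\sum_tW_ts_t\rho_t\le N+1.$$

A round that does not stall has $\theta_t\le2^{-J}\le\varepsilon_t$. A round that stalls at $j$ has

$$\theta_t^2\le4^{1-j}=\frac{4\kappa}{k_j}=\frac{8\kappa L}{\delta}\rho_t.$$

On $G$, every $W_t$ equals 1, and the claim follows. ∎

*Proof of Theorem 1.* Scale $j$ uses $O(k_j^2\log(k_jt/\delta))$ calls. The $k_j$ grow geometrically and $k_J\le4\kappa/\varepsilon_t^2$, which gives the bound on calls. Lemma 4 bounds the probability of $G$, and Lemma 5 gives (a).

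Blocks are appended only in stalled rounds, at the scale of the stall. By Lemma 6 and (G3), at most $N=64Le^L$ are appended on $G$. Since $\kappa\le257L$ and $N+1\le65Le^L=130Le^R/\delta$, Lemma 7 gives (b). ∎

## D Structured classes

*Proof of Theorem 2.* We show that, on $G$, the contexts of the appended blocks form a sequence as in Definition 3, at scale $\varepsilon/6$.

Consider a round in which a block is appended. Use the notation of Appendix C, with $S$ taken before the block is added. Since $\varepsilon$ is a power of $1/2$, we have $\eta\ge\varepsilon$. Take $q$ as in (2).

For each block $y$ that passes for $q$, the hypothesis of the theorem and (G2) give some $\nu\in\mathcal M$ with

$$\nu(S)\,\nu(h)^{\otimes k}(y)\ge e^{-R}\xi(S)Q(y)\ge e^{-2R-L}\mu(S)\,q^{\otimes k}(y).$$

Since $\varphi(q)\ge1/4$ and $|\mathcal M|\le e^R$, a single $\nu$ satisfies this on a set of blocks of $q^{\otimes k}$-probability at least $e^{-R}/4$. Let $v=\nu(h)$. Multiply by $q^{\otimes k}(y)/\mu(S)$, take square roots, and sum over blocks:

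$$\sqrt{\frac{\nu(S)}{\mu(S)}}\ \sum_y\sqrt{v^{\otimes k}(y)\,q^{\otimes k}(y)}\ \ge\ \frac14e^{-2R-L/2}.$$

By (G6), the first factor is at most $\delta^{-1}e^{R}e^{-\Delta_S(\nu)/2}$. The sum equals $(1-H^2(v,q)/2)^k$, which is at most $e^{-kH^2(v,q)/2}$. Therefore

$$\Delta_S(\nu)+kH^2(v,q)\le6R+L+2\log(4/\delta)\le7L.\tag{3}$$

By (1) and (3), $|v-q|\le\sqrt{7L/k}\le\eta\sqrt{7/256}<\eta/6$. With (2), this gives

$$|\nu(h)-\mu(h)|>\eta/6\ge\varepsilon/6.$$

Every earlier block has at least $k_1\ge1024L$ entries. So by (3), the sum of $H^2(\nu(h'),\mu(h'))$ over the contexts $h'$ of earlier blocks, counted once per block, is at most $7/1024<1/100$.

These are the two conditions of Definition 3. Hence at most $d_{\varepsilon/6}(\mathcal M,\mu)$ blocks are appended on $G$. Each request has $s_t=1$ and $\theta_t>\varepsilon$, so Lemma 7 and $\kappa\le257L$ give the result. ∎

## E Lower bounds

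*Proof of Theorem 3.* Present the contexts $h_1,\dots,h_n$ of a sequence from Definition 3. Draw a demonstration for every round in advance, and reveal it only on request. The interval announced in round $i$ is then a function of the first $i-1$ demonstrations and independent randomness. By Lemma 1 and (1), its laws under demonstrators $\mu$ and $\nu_i$ are within total variation distance $\sqrt{1/100}=0.1$.

Under $\nu_i$, the interval contains $\nu_i(h_i)$ with probability at least $0.9$. So under $\mu$, it does so with probability at least $0.8$. Under $\mu$ it also contains $\mu(h_i)$ with probability at least $0.9$. With probability at least $0.7$ it contains both, and then $\theta_i>\varepsilon$.

For the second claim, we use the familiar class in which models can only be excluded one at a time (compare Diuk et al., 2009; Cohen et al., 2022). Let contexts be time indices, divided into $N$ consecutive runs of length $n_0=\lfloor1/(1600\varepsilon^2)\rfloor+1$. Let $\mu=1/2$ everywhere. Let $\nu_i$ equal $1/2+2\varepsilon$ during run $i$ and $1/2$ elsewhere.

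Pair each time in run $i$ with $\nu_i$. The two policies differ there by $2\varepsilon>\varepsilon$. Since $H^2(1/2,1/2+2\varepsilon)\le16\varepsilon^2$, the sum over earlier times is at most $16\varepsilon^2(n_0-1)\le1/100$. Hence $d_\varepsilon\ge Nn_0\ge N/(1600\varepsilon^2)$. ∎

## F Larger action sets

If the demonstrator can continue a partly written action, encode actions in binary and treat each bit as a step. All of the results then apply as stated.

Suppose instead that the demonstrator supplies only whole actions from a finite set $\mathcal A$. Use contexts $(h,a)$, labeled 1 when the demonstrator's action at $h$ equals $a$, and impose Assumption 1 on a predictor of these labels. A Bayes mixture over the original class satisfies it with the same $R$, since each policy induces a policy on the new contexts.

At step $n$, present all $|\mathcal A|$ contexts at resolution $n^{-1/2}/|\mathcal A|$, without asking. Let $\beta(a\mid h)$ be the lower endpoint announced for $(h,a)$, and let

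$$\Theta_n=\max\Big\{0,\ 1-\sum_a\beta(a\mid h)\Big\}.$$

Then present the context with the widest interval again, and ask with probability $\Theta_n$. In this last round, the imitator reuses its earlier tests. The dataset $S$ has not changed, so the proofs above still apply. One whole demonstration supplies the required label.

On $G$, we have $\beta(a\mid h)\le\mu(a\mid h)$ for every $a$. The upper endpoints sum to at least one, so $\Theta_n\le|\mathcal A|\theta$, where $\theta$ is the largest width. If $\theta$ is at most the resolution, then $\Theta_n^3\le n^{-3/2}$. Otherwise we use $\Theta_n^3\le|\mathcal A|^2\Theta_n\theta^2$ and Theorem 1(b). Together these give

$$\mathbb E\Big[\sum_n\Theta_n^3\ ;\ G\Big]\le|\mathcal A|^2B+3.$$

The number of predictor calls at step $n$ is polynomial in $|\mathcal A|$, $L$ and $n$.
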